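# Optimal Sample-Size-Free Boosting with CellBoost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We first prove a lower bound on the number of calls to a weak learner that a black-box booster needs in order to classify its whole training sample correctly. We then give a booster, called CellBoost, that attains the same exponents. Together, these results determine when the logarithmic factor in AdaBoost's number of rounds can be removed, and at what price. A number of rounds independent of the sample size $m$ is possible if and only if the class of voters has finite dual Littlestone dimension $\ell$. For each fixed $\ell\ge2$, the optimal worst-case number is $\gamma^{-\ell}$, up to one factor of $\log(1/\gamma)$, when every voter returned has edge at least $\gamma$. When the edge is guaranteed only in expectation, it is $\Theta(\min\{\gamma^{-1}\log m,\ \gamma^{-(\ell+1)}\})$. The lower bounds hold for classes of VC dimension two and for every aggregation rule, whereas CellBoost outputs an unweighted majority vote.

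## 1 Introduction

The cost of boosting [1] on a large sample is governed by the number of calls made to the weak learner. If every call returns a voter with edge $\gamma$, AdaBoost [2] reaches training error $\epsilon$ in $O(\gamma^{-2}\log(1/\epsilon))$ rounds, and it fits all $m$ examples in $O(\gamma^{-2}\log m)$ rounds. This guarantee deteriorates as the sample grows, even when the concept to be learned stays the same.

Fortier-Dubois, Laviolette, Marchand, Robitaille and Roy [3] proposed to remove the logarithm. Their algorithm, QuadBoost, needs at most $1/\gamma^2$ rounds for every $\epsilon$, provided that each new voter has correlation above $\gamma$ with the current residual. They regard this hypothesis as equivalent to weak learning. However, the residual is not normalized, so by the Cauchy–Schwarz inequality the hypothesis fails once the quadratic risk is below $\gamma^2$. Their question therefore remains. Under the usual weak learning assumption, can the number of rounds be independent of the accuracy and of the sample size? For which classes of voters? Is $1/\gamma^2$ then the right number?

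Earlier work gives partial answers. Freund [4] showed that the factor $\log(1/\epsilon)$ is necessary when the voters are unrestricted. Alon, Gonen, Hazan and Moran [5] showed that $O(\gamma^{-1}\log m)$ rounds fit the sample if any aggregation rule is allowed, and that order $1/\gamma$ rounds are necessary. For classes of finite VC dimension, a correct majority vote of size independent of $m$ exists, by the argument of Moran and Yehudayoff [6], but this does not bound the number of calls needed to find it. Closest to our work, Assos, Attias, Dagan, Daskalakis and Fishelson [7] solve zero-sum games of finite Littlestone dimension with boundedly many best-response calls. The qualitative sufficiency of that condition is essentially theirs. Their bound is exponential in a power of the inverse accuracy, which here is $1/\gamma$.

We answer the three questions for boosters that, like AdaBoost, see the inputs only through the voters they receive. Finite dual Littlestone dimension $\ell$ is necessary and sufficient. The optimal number of rounds is then polynomial in $1/\gamma$, and for $\ell\ge2$ *the exponent is $\ell$ itself*. In particular, the rate $1/\gamma^2$ is attainable, up to $\log(1/\gamma)$, over all classes of dimension at most two, and is unattainable from dimension three on.

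## 2 A General Lower Bound on the Number of Rounds

Let $\mathcal H$ be a class of *voters* $h:\mathcal X\to\{-1,+1\}$, and let $(x_1,y_1),\dots,(x_m,y_m)$ be a sample with labels in $\{-1,+1\}$. We identify an example with its index. The *edge* of $h$ under a distribution $D$ on the examples is
$$e(D,h)=\sum_{i=1}^m D(i)\,y_ih(x_i).$$
Given any $D$, a *strict $\gamma$-weak learner* for the sample returns some $h\in\mathcal H$ with $e(D,h)\ge\gamma$. This is the usual assumption. An *average $\gamma$-weak learner* returns a random $h\in\mathcal H$ whose expected edge, given the past, is at least $\gamma$ (see, for example, [8]).

A *booster* knows the labels. In each round $t=1,\dots,T$, it chooses a distribution $D_t$, receives a voter $h_t$, and sees the values of $h_t$ on the sample. It has no other access to the inputs. It may be randomized, and it may output any classifier of the form $x\mapsto F(h_1(x),\dots,h_T(x))$.

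Let $T_{\rm str}(\mathcal H,m,\gamma)$ be the least $T$ for which some booster reaches zero training error with probability at least $1/2$, for every sample of size $m$ and every strict $\gamma$-weak learner for that sample. Define $T_{\rm avg}$ likewise with average weak learners. Then $T_{\rm str}\le T_{\rm avg}$.

The *rank* of a nonempty set $R\subseteq\mathcal X$ is defined recursively. We always have $\operatorname{rk}(R)\ge0$, and $\operatorname{rk}(R)\ge j+1$ if and only if some $h\in\mathcal H$ splits $R$ into two nonempty parts of rank at least $j$. Rank is monotone under inclusion. The rank of a set of examples is the rank of their inputs, and the rank of $\mathcal H$ is $\operatorname{rk}(\mathcal X)$. This is the Littlestone dimension [9] of the dual class. It does not change when $\mathcal H$ is closed under negation.

We use the following result of Shelah and Hodges (see [10]). If $\mathcal H$ has infinite rank, then for every $n$ there are points $z_1,\dots,z_{n+1}$ and voters $\phi_1,\dots,\phi_n\in\mathcal H$ such that
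$$\phi_b(z_a)=+1\iff a\le b. \tag{1}$$

**Theorem 1.** *Let $\ell\ge1$, $0<\gamma\le 1/(8\ell)$ and $r=\lfloor 1/(4\ell\gamma)\rfloor$. There is a class $\mathcal H$ of rank at most $\ell$ and VC dimension at most $2$ such that, for all $m\ge2$ and with $n=\min\{r^\ell,\lceil\log_2m\rceil\}$,*
$$T_{\rm str}(\mathcal H,m,\gamma)>\frac n{40},\qquad T_{\rm avg}(\mathcal H,m,\gamma)>\frac{rn}{120}.$$
*Moreover, every class of infinite rank satisfies $T_{\rm str}>(1-\gamma)\lceil\log_2m\rceil/40$ for all $\gamma\in(0,1)$ and $m\ge2$.*

*Proof.* **The class.** Let $\mathcal X=\{0,1,\dots,r^\ell\}$. The *blocks* of level $\tau$ are
$$B_{\tau,j}=\{jr^\tau+1,\dots,(j+1)r^\tau\},\qquad 0\le\tau<\ell,\quad 0\le j<r^{\ell-\tau}.$$
The class consists of the two constants and, for each block, the voter that equals $+1$ exactly on that block. Two blocks are nested or disjoint, so no three points are shattered. A voter that splits a block cuts out a block of lower level. By induction, a block of level $\tau$ has rank at most $\tau$, and likewise $\operatorname{rk}(\mathcal X)\le\ell$.

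**The sample.** Example $m$ is $(0,-1)$. The other examples are positive, and their inputs are independent with $\Pr(x_i\ge z)=2^{1-z}$ for $1\le z\le r^\ell$. Given $D$, let $J$ be the least nonnegative integer such that
$$D\{i:x_i>J\}\le\tfrac12D\{i:y_i=+1\}.$$

**The weak learners.** For each level $\tau$ and residue $d$ modulo $r$, call the family $\{B_{\tau,j}:j\equiv d\}$ a *slot*. The slot *offers* the voter of its last block contained in $[1,J]$. If it has no such block, it offers the constant $-1$.

Every $z\in[1,J]$ lies in an offered block. To see this, take the largest block $B_{\tau,j}\subseteq[1,J]$ containing $z$. If $\tau<\ell-1$, its parent ends after $J$, so no later block of its slot is contained in $[1,J]$. If $\tau=\ell-1$, it is alone in its slot.

The average learner draws one of the $\ell r$ slots uniformly. It returns the offered voter with probability $(1+\gamma)/2$, and the constant $+1$ otherwise. The negative example has $\mathbb E[y_ih(x_i)]=\gamma$. A positive example has
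$$\mathbb E[y_ih(x_i)]\ \ge\ -\gamma+\frac{\mathbf 1\{x_i\le J\}}{\ell r}\ \ge\ -\gamma+4\gamma\,\mathbf 1\{x_i\le J\}.$$
At least half of the positive mass has $x_i\le J$. Hence the expected edge is at least $\gamma$, for every sample and every $D$. The strict learner returns a voter of largest edge among the offered voters and the constant $+1$, with ties broken in a fixed order.

**The frontier.** Fix the random bits of the booster. We define a frontier $a_t$, starting from $a_0=0$. Let $J_t$ be the value of $J$ in round $t$. For the strict learner, put $\nu_t=a_{t-1}+1$. For the average learner, let $\nu_t$ be the smallest right endpoint exceeding $a_{t-1}$ among the blocks of the drawn slot, or $\infty$ if there is none. Call round $t$ *revealing* if $J_t\ge\nu_t$. Set $a_t=J_t$ in a revealing round, and $a_t=a_{t-1}$ otherwise. In all cases, $h_t$ is a constant or the voter of a block contained in $[1,a_t]$.

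Consider an observer who, after round $t$, knows $a_1,\dots,a_t$, the random choices of the weak learner so far, and $\min\{x_i,a_t+1\}$ for every $i$. Given $D_t$, this information determines $\min\{J_t,a_t\}$, and hence $h_t$ and its values on the sample. By induction, the observer knows everything the booster has seen, and so knows $D_{t+1}$.

Condition on the observer's information. The distributions $D_1,\dots,D_t$ are then fixed. For a revealing round $s$, the event $J_s=a_s$ already follows from the known truncated inputs. The unknown inputs therefore have the product law of inputs conditioned to exceed $a_t$, further conditioned on the events $\{J_s<\nu_s\}$ of the non-revealing rounds. These events are decreasing in the inputs.

By Harris's inequality [11], an increasing event and a decreasing event are negatively correlated under a product law. So each input exceeds $a_t+j$ with conditional probability at most $2^{-j}$. Put $\Delta=(J_{t+1}-a_t)_+$. Markov's inequality, applied to $D_{t+1}\{i:x_i>a_t+j\}$, gives
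$$\Pr(\Delta>j)\le2^{1-j}\quad(j\ge0),\qquad\text{so}\qquad \mathbb E\Delta\le4,\quad\mathbb E\Delta^2\le12 .$$

For the strict learner, this gives $\mathbb Ea_T\le4T$. For the average learner, each integer is the right endpoint of at most $\ell$ blocks, so at most $\ell\Delta$ slots make the round revealing. The slot is drawn independently of $\Delta$. The frontier thus advances by at most $\mathbb E\Delta^2/r$ in expectation, and $\mathbb Ea_T\le12T/r$.

**Failure of the booster.** If $T\le n/40$ in the strict case, or $T\le rn/120$ in the average case, then $\Pr(a_T\ge n)\le1/10$. Since $2^{n-1}\le m-1$, some positive example has $x_i\ge n$ with probability at least $1-1/e$. With probability above $1/2$, there is therefore a positive example beyond the frontier. Every voter received takes the same value on it as on the negative example, so the output misclassifies one of the two. Averaging gives a fixed sample on which the booster fails with probability above $1/2$.

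**Infinite rank.** Let $n=\lceil\log_2m\rceil$ and use (1). Put the negative example at $z_{n+1}$. Put the positive examples at points $z_{k_i}$, with independent indices satisfying $\Pr(k_i\ge a)=2^{1-a}$ for $a\le n$ and $k_i\le n$. The weak learner returns $\phi_J$, where $J\ge1$ is least such that $D\{i<m:k_i>J\}\le(1-\gamma)/2$. Its edge is at least $\gamma$. The argument for the strict learner applies with $\Pr(\Delta>j)\le2^{1-j}/(1-\gamma)$, which gives $\mathbb Ea_T\le4T/(1-\gamma)$. $\square$

The obstruction is not specific to zero error. Make half of the sample negative and let $m\to\infty$. For any fixed $n\le r^\ell$, the same numbers of rounds then leave training error above $2^{-n-1}$ with probability above $1/2$. Thus $\log m$ may be replaced by $\log(1/\epsilon)$, up to constants.

## 3 CellBoost

We now construct a booster that matches these exponents. As in [12], we treat the examples as experts and minimize regret. The usual analysis pays $\log m$ because a hard example starts with weight $1/m$. We instead put weights on groups of examples that the voters have not yet distinguished. These groups split over time, like the branching experts of [13]. The difficulty is that a group must place its weight on actual examples before it knows how it will split.

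Throughout, $\mathcal H$ has rank at most $\ell$, the horizon is $T\ge2$, and $\lambda=\lceil\log_2T\rceil$. A *track* is a label $y$ together with values $u_1,u_2,\ldots\in\{-1,+1\}$, where $u_t$ is revealed with $h_t$. Its *cell* in round $t$ is
$$\{i:\ y_i=y\ \text{ and }\ h_s(x_i)=u_s\text{ for all }s<t\}.$$
We follow a track only while its cell is nonempty. The track of example $i$ has $y=y_i$ and $u_t=h_t(x_i)$. In each round, the nonempty cells partition the sample. The *leader* of a cell is its smallest index. Relative to a track, round $t$ *hits* example $i$ if $h_t(x_i)\ne u_t$. Note that the current leader has never been hit.

The analysis rests on the next lemma. If former leaders keep being hit, then every large set of them has large rank. Its splitting argument is akin to the extraction of good sets in stable graphs [14].

**Lemma 1.** *Fix a track and $w\ge1$. Let $S_1,\dots,S_N$ be disjoint sets of at most $\Lambda$ examples each, and let $W_1,\dots,W_N$ be nonempty sets of rounds. Suppose that:*

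1. *any two examples of $\bigcup_aS_a$ are separated by some voter;*
2. *if $a>b$, no round of $W_b$ hits an example of $S_a$;*
3. *if $a\le b$, each example of $S_a$ is hit in at least $|W_b|/w$ rounds of $W_b$.*

*Then every nonempty $R\subseteq\bigcup_aS_a$ satisfies*
$$|R|\le(1+\Lambda/w)(w+1)^{\operatorname{rk}(R)}. \tag{2}$$

*Proof.* Let $g_j=(1+\Lambda/w)(w+1)^j-\Lambda/w$, so that $g_0=1$ and $g_{j+1}=(w+1)g_j+\Lambda$. We show by induction that $|R|>g_j$ implies $\operatorname{rk}(R)>j$. The case $j=0$ is condition 1.

Let $|R|>g_{j+1}$, and order $R$ according to the sets $S_a$. Let $R''$ consist of its last $\lfloor g_j\rfloor+1$ elements, and let $S_b$ be the first set that meets $R''$. The set $R'=R\cap\bigcup_{a<b}S_a$ has at least $|R|-g_j-\Lambda>wg_j$ elements. In particular, $b\ge2$.

By condition 3 and averaging, some round $t\in W_{b-1}$ hits more than $g_j$ elements of $R'$. By condition 2, it hits no element of $R''$. Thus $h_t$ splits $R$ into two parts, each with more than $g_j$ elements. Both parts have rank above $j$, so $\operatorname{rk}(R)>j+1$. $\square$

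We run two procedures along each track. Their states at the start of a round depend on the track only through its current cell, so one copy per cell is enough.

**The proxy:** The procedure $\mathrm{Proxy}(\Lambda)$ chooses a distribution $Q_t$ on examples before $h_t$ is known. Its *cost* in round $t$ is the $Q_t$-mass of the examples hit in that round. It repeats a *cycle* made of two stages.

- *Stage A.* Put all the mass on the current leader. Whenever that leader is hit, record it. End the stage after $\Lambda$ records.
- *Stage B.* Give each example recorded so far, in any cycle, mass proportional to $2^{-k}$, where $k$ is the number of times it has been hit during this stage. End the stage when each has been hit at least $\lambda$ times.

Given $w\ge1$, call a cycle *short* if it is completed and its stage B lasts at most $\lambda w$ rounds.

**Lemma 2.** *Run $\mathrm{Proxy}(\Lambda)$ for at most $T$ rounds, and let $G$ be the set of examples recorded in short cycles. Every nonempty $R\subseteq G$ satisfies (2). The number of cycles started is at most*
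$$1+\frac T{\lambda w}+\frac{|G|}\Lambda. \tag{3}$$
*Each stage A costs at most $\Lambda$, and each stage B costs at most $3\lambda$. In particular, for $\Lambda=\lambda$ the total cost is at most*
$$4\big(\lambda+T/w+|G|\big). \tag{4}$$

*Proof.* Let $S_b$ be the records of the $b$-th short cycle, and let $W_b$ be the rounds of its stage B. An example is hit for the first time in the round that records it. Hence the records are distinct, and conditions 1 and 2 of Lemma 1 hold. Condition 3 holds because $\lambda\ge|W_b|/w$. This proves (2).

There are $|G|/\Lambda$ short cycles, at most $T/(\lambda w)$ other completed cycles, and at most one unfinished cycle. This proves (3).

Stage A pays one unit per record. In stage B, the sum of the weights $2^{-k}$ starts at no more than $T$. A round of cost $c$ multiplies it by $1-c/2\le e^{-c/2}$. The sum never falls below $2^{-\lambda}$, since before the last round some example has been hit fewer than $\lambda$ times. The stage therefore costs at most $2(\ln T+\lambda\ln2)\le3\lambda$. $\square$

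**The guess:** The second procedure guesses $u_t$ after seeing the values of $h_t$ on the sample. It works in phases. At the start of phase $b$, let $s_b$ be the current leader and declare $s_1,\dots,s_b$ active. In each round, guess a majority value of $h_t$ on the active examples. After a wrong guess, deactivate the examples hit in that round. The phase ends when no example is active.

Bounded-mistake prediction from consistent representatives is due to [7] and to Kozachinskiy and Steifer [15], who obtain better constants. Lemma 1 gives a short proof of what we need.

**Lemma 3.** *Along any track, the number of wrong guesses is at most a constant $M_\ell$ that depends only on $\ell$.*

*Proof.* A wrong guess deactivates at least half of the active examples, so phase $b$ has at most $1+\log_2b$ wrong guesses. Suppose that $N\ge1$ phases are completed. Apply Lemma 1 with $S_b=\{s_b\}$, with $W_b$ the rounds of wrong guesses in phase $b$, and with $w=1+\log_2N$. Its conditions hold because $s_a$ is not hit before phase $a$ and is hit in every $W_b$ with $b\ge a$. Hence $N\le2(2+\log_2N)^\ell$, which bounds $N$ in terms of $\ell$. There is at most one further phase. $\square$

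**Vanilla CellBoost:** Let $\eta=\sqrt{(\ln T)/T}$. Give weight $v_1(C)=1$ to each of the at most two initial cells. In round $t$, do the following.

1. Obtain a distribution $Q_t^C$ from $\mathrm{Proxy}(\lambda)$ for each cell $C$.
2. Call the weak learner on $D_t=\sum_Cv_t(C)Q_t^C\big/\sum_Cv_t(C)$ and receive $h_t$.
3. Split each cell $C$ according to $h_t$. Give each nonempty part $C'$ the weight
$$v_{t+1}(C')=v_t(C)\,\exp\!\big(-\eta\,e(Q_t^C,h_t)\big)\times\begin{cases}1&\text{if }h_t\text{ on }C'\text{ equals the guess of }C,\\ 1/T&\text{otherwise.}\end{cases}$$

The output is $\operatorname{sgn}\sum_th_t$. A round takes $O(mT)$ arithmetic operations besides the call, and the only parameter is $T$. The factor $1/T$ is a weighted form of the reduction from mistake bounds to regret bounds in [16].

In Section 3.1 we will also *discard* some rounds after seeing their voter. In a discarded round, the exponential factor is omitted from step 3 and $h_t$ is left out of the final vote. Everything else proceeds as usual. The next lemma covers this case. It holds for any distributions $Q_t^C$ supported on examples that have the label of $C$.

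Write $\gamma_t=e(D_t,h_t)$. For an example $i$, let $Q_t^i$ be the distribution of its cell, and let $c_t(i)=Q_t^i\{j:h_t(x_j)\ne h_t(x_i)\}$.

**Lemma 4.** *Let $K$ be the set of rounds that are not discarded. For every example $i$,*
$$\sum_{t\in K}y_ih_t(x_i)\ \ge\ \sum_{t\in K}\gamma_t-2\sum_{t\in K}c_t(i)-(M_\ell+3)\sqrt{T\ln T}.$$

*Proof.* Let $V_t=\sum_Cv_t(C)$. The last factors in step 3 sum to at most $1+1/T$ over the parts of a cell. Edges lie in $[-1,1]$, so Hoeffding's lemma gives
$$V_{t+1}\le(1+1/T)\,V_t\,e^{-\eta\gamma_t+\eta^2/2}\qquad(t\in K).$$
For $t\notin K$, we have $V_{t+1}\le(1+1/T)V_t$. By Lemma 3, the final cell of $i$ has weight at least $T^{-M_\ell}\exp(-\eta\sum_{t\in K}e(Q_t^i,h_t))$. Comparing this with $V_{T+1}$ gives
$$\sum_{t\in K}\big(\gamma_t-e(Q_t^i,h_t)\big)\le\frac{M_\ell\ln T+1+\ln2}\eta+\frac{\eta T}2\le(M_\ell+3)\sqrt{T\ln T}.$$
Finally, $e(Q_t^i,h_t)\le y_ih_t(x_i)+2c_t(i)$, because $Q_t^i$ is supported on examples with label $y_i$. $\square$

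**Theorem 2.** *For every $\ell\ge2$ there is a constant $C_\ell$ such that, for every sample and every sequence of voters from a class of rank at most $\ell$, vanilla CellBoost satisfies*
$$\min_i\frac1T\sum_{t=1}^Ty_ih_t(x_i)\ \ge\ \frac1T\sum_{t=1}^T\gamma_t-C_\ell\,T^{-1/(\ell+1)}.$$
*With an average $\gamma$-weak learner, it therefore has zero training error with probability at least $1-\delta$ whenever $T\ge\max\{(4C_\ell/\gamma)^{\ell+1},\ 8\gamma^{-2}\ln(1/\delta)\}$.*

*Proof.* Take $w=T^{1/(\ell+1)}$ in Lemma 2. The ratio $\lambda/w$ is bounded in terms of $\ell$. Hence (2) and (4) give $\sum_tc_t(i)=O_\ell(T^{\ell/(\ell+1)})$. Since $\ell\ge2$, we also have $\sqrt{T\ln T}=O(T^{\ell/(\ell+1)})$. Lemma 4 gives the first claim. By the Azuma–Hoeffding inequality, the mean of the $\gamma_t$ is below $\gamma/2$ with probability at most $e^{-\gamma^2T/8}$. This gives the second. $\square$

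### 3.1 Discarding rounds

A strict weak learner lets us discard any rounds we like, since each remaining round still has edge at least $\gamma$. We cannot afford to do so on behalf of every cell. However, at most one side of a voter can have rank $\ell$, as in Littlestone's algorithm [9]. The next proof shows that an unsuccessful run of CellBoost reveals that side for every voter in the class. A second run then needs to discard rounds for only two tracks.

**Theorem 3.** *Let $\ell\ge2$ and $\gamma\in(0,1)$. There is a deterministic booster that, for every sample and every strict $\gamma$-weak learner with values in a class of rank at most $\ell$, outputs an unweighted majority vote with zero training error after $O_\ell(\gamma^{-\ell}\log(2/\gamma))$ calls.*

*Proof.* Let $w=8\lceil8/\gamma\rceil$. Let $T\ge256$ be the least integer such that
$$\lambda(w+1)^\ell\le T/8\qquad\text{and}\qquad(M_\ell+3)\sqrt{T\ln T}\le T/w.$$
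Since $\ell\ge2$, we have $T=O_\ell(w^\ell\log w)$. Put $f=(1+\lambda/w)(w+1)^{\ell-1}$. The first inequality, together with $w+\lambda\le\lambda(w+1)$, gives
$$\lambda\le\frac T{8w}\qquad\text{and}\qquad f\le\frac T{8w}. \tag{5}$$

**First run.** Run vanilla CellBoost for $T$ rounds. Let $G_i$ be the set of Lemma 2 for the track of example $i$. If $|G_i|\le2f$ for every $i$, then (4) and (5) bound each total cost by $6T/w$. Lemma 4 gives $\sum_ty_ih_t(x_i)\ge\gamma T-13T/w>0$, and we stop.

Otherwise, fix $G^*=G_i$ with $|G^*|>2f$. For $h\in\mathcal H$, let $u(h)$ be a majority value of $h$ on $G^*$. More than $f$ members of $G^*$ take this value, so by (2) they form a set of rank at least $\ell$. Since $\operatorname{rk}(\mathcal X)\le\ell$, it follows that, for every $h\in\mathcal H$,
$$\{x:h(x)\ne u(h)\}\ \text{ is empty or has rank at most }\ell-1. \tag{6}$$

**Second run.** Start afresh for another $T$ rounds. Call the two tracks with $u_t=u(h_t)$, one for each label, *central*. We make three changes to vanilla CellBoost.

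- The central tracks use $\mathrm{Proxy}(\Lambda)$ with $\Lambda=\lambda w/8$.
- A round is discarded if a central track records an example in it.
- A cell that leaves a central track starts a new copy of $\mathrm{Proxy}(\lambda)$, with no records.

Since $\lambda\ge8$, we have $\Lambda\ge w$. By (2) and (3), a central track starts at most
$$1+\frac T{\lambda w}+\frac{2(w+1)^\ell}w\ \le\ \frac{2T}{\lambda w}$$
cycles. It thus records at most $T/4$ examples. Hence $|K|\ge T/2$.

Fix an example $i$. We bound $\sum_{t\in K}c_t(i)$ over three periods. While $i$ follows a central track, every round of stage A with nonzero cost is discarded, and the stages B cost at most $3\lambda\cdot2T/(\lambda w)=6T/w$ in total. The round in which $i$ leaves that track, if it does, costs at most $1\le T/w$. Afterwards, by (6), all the examples recorded on its track lie in a set of rank at most $\ell-1$. So the new proxy has $|G|\le f$ by (2), and it costs at most $5T/w$ by (4) and (5).

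The sum is therefore at most $12T/w$. Since $w\ge64/\gamma$, Lemma 4 gives
$$\sum_{t\in K}y_ih_t(x_i)\ \ge\ \frac{\gamma T}2-\frac{25T}w\ >\ 0 .$$
The two runs together make at most $2T$ calls. $\square$

## 4 Optimality Results

We can now compare the upper and lower bounds.

**Theorem 4.**

*(a) Fix any class $\mathcal H$ and any $\gamma\in(0,1)$. If $\mathcal H$ has finite rank, then $T_{\rm str}$ and $T_{\rm avg}$ are bounded in $m$. Otherwise, both are $\Theta_\gamma(\log m)$.*

*(b) Let $\ell\ge2$ and $\gamma\le1/(8\ell)$, and let $\mathcal H$ range over the classes of rank at most $\ell$. There are constants $c,C>0$, depending only on $\ell$, such that*
$$c\,\gamma^{-\ell}\ \le\ \sup_{\mathcal H,\,m}T_{\rm str}(\mathcal H,m,\gamma)\ \le\ C\,\gamma^{-\ell}\log(1/\gamma).$$

*(c) Under the same conditions, for all $m\ge2$,*
$$\sup_{\mathcal H}T_{\rm avg}(\mathcal H,m,\gamma)=\Theta_\ell\!\left(\min\left\{\frac{\log m}\gamma,\ \frac1{\gamma^{\ell+1}}\right\}\right).$$

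*Proof.* In Theorem 1 we have $r\ge1/(8\ell\gamma)$. Given Theorems 1–3, it remains only to show that $T_{\rm avg}=O(\gamma^{-1}\log m)$ for every class. We repeat the argument of [5], taking expectations.

Consider the pairs of examples with opposite labels that no voter has yet separated. Let $D_t$ be the law of a uniformly random member of a uniformly random such pair. The fraction of these pairs that $h_t$ separates is at least $e(D_t,h_t)$. The expected number of pairs left after $T$ rounds is therefore at most $(1-\gamma)^Tm^2/4$, which is at most $1/4$ for $T=\lceil2\gamma^{-1}\ln m\rceil$. When no pair is left, some function of the voters fits the sample. $\square$

Table 1 summarizes the resulting guarantees.

| Booster | Weak learner | Voters | Output | Rounds |
|---|---|---|---|---|
| AdaBoost [2] | strict | any | weighted majority | $O(\gamma^{-2}\log m)$ |
| Pair separation [5] | strict or average | any | arbitrary rule | $O(\gamma^{-1}\log m)$ |
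| Vanilla CellBoost | average | rank $\ell$ | majority | $O_\ell(\gamma^{-(\ell+1)})$ |
| CellBoost with discards | strict | rank $\ell$ | majority | $O_\ell(\gamma^{-\ell}\log(2/\gamma))$ |

*Table 1: Rounds sufficient for zero training error, with $\ell\ge2$. No bound independent of $m$ can have a smaller exponent than those of the last two rows.*

The exponent is the price of discovering the voters through the weak learner. A booster that is given in advance the values of all of $\mathcal H$ on the sample can run an optimal online learner for the dual class [17, 18], and it then needs only $O(\ell/\gamma^2)$ rounds. Without this information, $\ell$ moves from the coefficient to the exponent.

Theorem 2 also applies outside boosting. The proof of its first inequality uses neither weak learning nor the finiteness of the sample, and any member of a cell can serve as its leader. Let $\mathcal F$ be a hypothesis class of Littlestone dimension $\ell\ge2$, known only through an oracle that returns a hypothesis consistent with given labelled points whenever one exists. Treat each $\varphi\in\mathcal F$ as a positive example, and each labelled point $(z,y)$ as the voter $\varphi\mapsto-y\varphi(z)$. The oracle supplies the leaders, and there are $O(T^\ell)$ cells by Sauer's lemma. CellBoost becomes a randomized *proper* online learner with agnostic regret $O_\ell(T^{\ell/(\ell+1)})$ and $O(T^{\ell+1})$ oracle calls. In this oracle setting, studied in [7], average regret $\epsilon$ is therefore reached after a number of rounds polynomial in $1/\epsilon$.

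## 5 Conclusion

For binary voters, the logarithm in AdaBoost's number of rounds can be removed by a black-box booster exactly when the class has finite dual Littlestone dimension $\ell$. For $\ell\ge2$, the optimal exponent of $1/\gamma$ is then $\ell$ for strict weak learners and $\ell+1$ for average ones, and a plain majority vote attains both.

For strict weak learners, one factor of $\log(1/\gamma)$ remains between our bounds, and we have not determined the exact dependence on $m$ for intermediate sample sizes. For $\ell\ge3$, the new bounds improve on AdaBoost's only for samples exponentially large in $1/\gamma$. Theorem 1 shows that this holds for every worst-case bound that does not depend on the sample size.
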